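# WHEN CONVERGENCE OF THE VALUES FORCES FULL CONVERGENCE OF THE STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a worst-case guarantee on the objective values of the steepest descent method forces the iterates to converge. The objectives are convex functions on $\mathbf R^n$ with an $L$-Lipschitz gradient and at least one minimizer. The answer is affirmative for every stepsize rule that is closed, scale invariant and restartable, with steps in a compact subinterval of $(0,\infty)$. This includes every periodic sequence of positive steps. For such rules any guarantee tending to zero, however slowly, implies convergence of the whole sequence and an $O(1/k)$ guarantee. Without restartability the answer is negative. For any $\delta>0$ and any $\omega_k\to\infty$ we construct predetermined steps, none larger than $(2+\delta)/L$, which guarantee an $O(\omega_k/k)$ error in every finite dimension, with a constant depending on the dimension. Yet the iterates fail to converge for a function of two variables with bounded level sets. The threshold $2/L$ is sharp.

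**Keywords:** convex programming, steepest descent method, long steps, quasi-Fejér convergence.

**AMS Classification numbers:** 90C25, 90C30.

## §1 Introduction

The steepest descent method minimizes $f:\mathbf R^n\to\mathbf R$ through the iteration $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$. For a convex $f$ with bounded level sets, the classical theory gives *weak convergence*: the sequence is bounded, consecutive differences tend to zero, and all cluster points are minimizers. Burachik, Graña Drummond, Iusem and Svaiter [**5**] improved this to *full convergence*, that is, convergence to a single minimizer, and removed the hypothesis on the level sets. They treated a backtracking rule and Polyak's rule [**13**], in which the steps stay in a compact subinterval of $(0,2/L)$, where $L$ is a Lipschitz constant of $\nabla f$. Kiwiel and Murty [**11**] obtained related results for quasiconvex functions. These proofs rely on a sufficient decrease of $f$ at every iteration.

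Steps longer than $2/L$ may increase both $f$ and the distance to the minimizers. They can nevertheless improve the worst-case bounds on $f(x^k)-\min f$, as shown by Grimmer [**8**] for periodic patterns, by Altschuler and Parrilo [**1**] for the silver steps, and by Zhang, Lee, Du and Chen [**15**] for arbitrary stopping times. Passing from such bounds to convergence of the iterates has been done one method at a time, and can be hard. For Nesterov's method it was achieved only in 2025 ([**4**], [**10**]). For steepest descent with exact line searches it is impossible, by an example of Bolte and Pauwels [**3**], in which the steps depend on the function.

We study whether this passage is automatic, and prove two results for convex functions that have an $L$-Lipschitz gradient and attain their minimum.

The first is a general principle (Theorem 3). Take any stepsize rule, predetermined or adaptive, which is closed, scale invariant and restartable, and whose steps lie in a compact subinterval of $(0,\infty)$. If its worst-case error on $\mathbf R^n$ tends to zero, then its gradients are square summable, its iterates converge, and its worst-case error is in fact $O(1/k)$. No descent property is assumed, and it does not matter how the original error bound was obtained.

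The second shows that restartability cannot be omitted (Theorem 4). We construct one sequence of predetermined steps which minimizes every function of the class, in every finite dimension, at a rate as close to $1/k$ as desired. The constant in the rate depends on the dimension. The method is therefore weakly convergent whenever the level sets are bounded. For one such function on $\mathbf R^2$, however, its cluster points fill a segment. The steps exceed $2/L$ by an arbitrarily small amount, and no such example exists with steps at most $2/L$. We know of no earlier separation of weak from full convergence for predetermined steps.

The construction rests on a finite-dimensional phenomenon (Proposition 4). Suppose that short and long steps alternate, just beyond their stability limit. Persistent oscillations are then possible, and can carry the iterates along the solution set. In a fixed dimension, however, they can grow only by a bounded factor.

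We use the quasi-Fejér argument of [**5**], which goes back to [**6**], and the interpolation viewpoint of Taylor, Hendrickx and Glineur [**14**]. Inequality (9) below is of the type used to compose stepsize schedules in [**9**] and [**15**]. Cycles are used systematically to disprove convergence of the values in [**7**]. Here the values do converge, and the cycles serve to transport the iterates.

## §2 The Algorithms

Dividing $f$ by $L$, we take $L=1$. Let $\mathcal F_n$ be the class of convex functions on $\mathbf R^n$ that have a 1-Lipschitz gradient and at least one minimizer. We write $f^*$ for the minimum value and $z$ for an arbitrary minimizer. The iteration is

$$x^{k+1}=x^k-\lambda_kg^k,\qquad g^k=\nabla f(x^k),\qquad f_k=f(x^k).\tag{1}$$

A *string* of length $N$ is a list of triples $(x^k,f_k,g^k)\in\mathbf R^n\times\mathbf R\times\mathbf R^n$, $0\le k\le N$. It is *generated by* $f$ if $f_k=f(x^k)$ and $g^k=\nabla f(x^k)$ for all $k$.

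**Algorithm R (restartable rules).** Fix $n$ and $0<\delta_1\le\delta_2$. A *rule* is a set of strings, called admissible, with the following properties.

R1) In an admissible string, $x^{k+1}=x^k-\lambda_kg^k$ with $\lambda_k\in[\delta_1,\delta_2]$.

R2) (Restartability.) Any block of consecutive triples of an admissible string is admissible.

R3) (Scale invariance.) Admissibility is preserved by the maps $(x,f,g)\mapsto(\sigma x+\bar x,\ \sigma^2f+\bar f,\ \sigma g)$, for $\sigma>0$, $\bar x\in\mathbf R^n$ and $\bar f\in\mathbf R$.

R4) (Closedness.) The admissible strings of each length form a closed set.

The algorithm produces any sequence (1) all of whose initial strings are admissible.

**Definition 1:** A rule has the *guarantee* $\{r_N\}$ if $r_N\to0$ and

$$f_N-f^*\le r_N\|x^0-z\|^2\tag{2}$$

for every $f\in\mathcal F_n$, every minimizer $z$, and every admissible string of length $N$ generated by $f$.

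Example 1: Let $\lambda_k$ be arbitrary in $[\delta_1,\delta_2]$, with $\delta_2<2$. This is Polyak's rule.

Example 2: Let the steps follow a fixed periodic pattern of positive numbers, of any size, starting at any position in the pattern.

Example 3: Fix $m$ and $\alpha>0$. Require R1 and the nonmonotone test $f_{k+1}\le\max_{0\le i\le m}f_{k-i}-\alpha\lambda_k\|g^k\|^2$ for $k\ge m$. Any other closed condition on a fixed number of consecutive triples, invariant as in R3, may be used instead.

**Algorithm S (a predetermined sequence of steps).** Fix $\delta\in(0,1/4]$, positive numbers $\omega_k\to\infty$, and any numbers $a_j\in(0,\delta/2]$, $j\ge1$. Let $K_j=K(j,a_j)\ge1$ and $\varepsilon_j=\varepsilon(j,a_j)>0$ be the constants that Proposition 4 will provide. Put $d_0=\delta$ and $Y_1=1$. For $j=1,2,\dots$ define

$$d_j=\min\Big\{\frac{d_{j-1}}4,\frac{\varepsilon_j}5\Big\},\qquad \tau_j=\Big\lceil\frac{24}{d_jY_j^2}\Big\rceil,\qquad \Pi_j=\prod_{i=1}^j(51K_i\tau_i).$$

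Choose an even integer $m_j\ge2$ such that $\omega_k\ge\Pi_j$ for all $k\ge m_j$, and set

$$\alpha_j=\frac{Y_j}{m_j+1},\qquad T_j=\tau_jm_j^2,\qquad Y_{j+1}=\frac{d_j}{2T_j}.$$

The steps come in stages. Stage $j$ consists of:

I) $m_j$ steps of size $1$;

II) $m_j^2$ steps of size $2$;

III) $T_j$ pairs of steps, the first pair being $(2+a_j+d_j,\ a_j)$ and the others $(2+a_j+2d_j,\ a_j)$;

IV) one step of size $1+d_j-Y_{j+1}/\alpha_j$.

Since $m_j+1\le2m_j$, we have

$$T_j\ge\frac6{d_j\alpha_j^2}.\tag{3}$$

Hence $Y_{j+1}\le d_j\alpha_j\le Y_j\le1$, and the step in IV lies in $[1,1+d_j]$. All steps lie in $(0,2+\delta]$, and they depend neither on $f$ nor on $n$.

## §3 Preliminary Results

We quote two known facts. The first is [**5**, Theorem 1]. The second is Moreau's representation; see [**2**, Chapter 12 and Theorem 18.15].

**Theorem 1.** *Let $U\subseteq\mathbf R^n$ be nonempty. Suppose that for each $z\in U$ there is a summable sequence $e_k\ge0$ with $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+e_k$. Then $\{x^k\}$ is bounded, and it converges if one of its cluster points lies in $U$.*

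**Theorem 2.** *A function $f$ is convex with 1-Lipschitz gradient if and only if*

$$f(x)=\min_q\Big\{\varphi(q)+\tfrac12\|x-q\|^2\Big\}\tag{4}$$

*for a proper closed convex function $\varphi$. In this case $g=\nabla f(x)$ if and only if $g\in\partial\varphi(x-g)$, and then $f(x)=\varphi(x-g)+\frac12\|g\|^2$. The functions $f$ and $\varphi$ have the same infimum and the same minimizers.*

For any string we put

$$p^k=x^k-g^k,\qquad \gamma_k=\|g^k\|^2,\qquad \varphi_k=f_k-\gamma_k/2.$$

If the string is generated by $f\in\mathcal F_n$, then $\varphi_k=\varphi(p^k)\ge f^*$ and $g^k\in\partial\varphi(p^k)$. Therefore

$$\varphi_i\ge\varphi_k+\langle g^k,p^i-p^k\rangle\qquad\text{for all }i,k.\tag{5}$$

**Proposition 1.** *Let $f\in\mathcal F_n$ and let $\{x^k\}$ satisfy (1) with $\lambda_k>0$. Then*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k(\varphi_k-f^*)+\lambda_k(\lambda_k-2)\gamma_k,\tag{6}$$

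$$f_{k+1}\le f_k+\tfrac12\lambda_k(\lambda_k-2)\gamma_k.\tag{7}$$

*Moreover $\gamma_{k+1}\le(1+\lambda_k)^2\gamma_k$, and $\gamma_{k+1}\le\gamma_k$ if $\lambda_k\in\{1,2\}$.*

**Proof:** For (6), expand the square and use
$$\langle g^k,x^k-z\rangle=\gamma_k+\langle g^k,p^k-z\rangle\ge\gamma_k+\varphi_k-f^*.$$
For (7), take $x=x^{k+1}$ and $q=p^k$ in (4). The first bound on $\gamma_{k+1}$ follows from the Lipschitz condition. Monotonicity of $\partial\varphi$ gives $\langle g^{k+1}-g^k,\ g^{k+1}+(\lambda_k-1)g^k\rangle\le0$, which implies the second. ∎

The next proposition allows us to apply a guarantee to a part of a sequence that is far from the true minimizers.

**Proposition 2.** *Suppose that a string satisfies (5) and that $\varphi_k\ge\varphi_0$ for all $k$. Then it is generated by a function in $\mathcal F_n$ that has $p^0$ as a minimizer and $\varphi_0$ as its minimum value.*

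**Proof:** Let
$$\tilde\varphi(q)=\max\Big\{\varphi_0,\ \max_k\big[\varphi_k+\langle g^k,q-p^k\rangle\big]\Big\}.$$
The hypotheses give $\tilde\varphi(p^k)=\varphi_k$ and $g^k\in\partial\tilde\varphi(p^k)$. Also, $p^0$ minimizes $\tilde\varphi$. Apply Theorem 2 to $\tilde\varphi$. ∎

## §4 Analysis of the alternating steps

In this section $f\in\mathcal F_n$ and $f^*=0$, so that $\varphi\ge0$. Let $a,\varepsilon\in(0,1]$. We call a sequence (1) *$(a,\varepsilon)$-alternating* if

$$\lambda_{2t}=1+\eta_t,\qquad \eta_t\ge0,\qquad \eta_t^2\le(1+a)^2+\varepsilon,\qquad \lambda_{2t+1}=a.$$

Note that $\eta_t^2\le5$. We write

$$G_t=g^{2t},\qquad P_t=p^{2t},\qquad \xi_t=x^{2t+1}=P_t-\eta_tG_t,\qquad V_t=\varphi(P_t)+\frac{1+a}2\|G_t\|^2,$$

and, for $t\ge1$,

$$w_t=g^{2t-1}-G_t,\qquad v_t=p^{2t-1}-P_t=aG_t-(1-a)w_t.$$

**Proposition 3.** *For an $(a,\varepsilon)$-alternating sequence and $t\ge1$:*

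*i) $V_t\le(1+\varepsilon)V_{t-1}$;*

*ii) $\varphi(P_t+v_t)\le f(\xi_{t-1})\le5V_{t-1}$;*

*iii) for every $q$ with $\varphi(q)<\infty$,*

$$\begin{aligned}\|\xi_t-q\|^2-\|\xi_{t-1}-q\|^2\le{}&-2(1+\eta_t)\langle G_t,P_t-q\rangle-2a\big(\varphi(P_t)-\varphi(q)\big)\\&-a\|w_t\|^2+\varepsilon\|G_t\|^2.\end{aligned}\tag{8}$$

**Proof:** We omit the index $t$ from $G,P,w,v$. We have $G\in\partial\varphi(P)$ and $G+w\in\partial\varphi(P+v)$. Monotonicity gives $\langle w,v\rangle\ge0$, and hence $\langle w,G\rangle\ge0$. The two subgradient inequalities give

$$\langle G+w,P-q\rangle\ge\varphi(P+v)-\varphi(q)-\langle G+w,v\rangle\ge\varphi(P)-\varphi(q)-\langle w,v\rangle.$$

Now expand the square of $\xi_{t-1}-q=(P-q)+G+a(G+w)$ and insert this bound. The terms containing $w$ add up to

$$-2a\langle w,v\rangle+2a(1+a)\langle w,G\rangle+a^2\|w\|^2=2a\langle w,G\rangle+a(2-a)\|w\|^2\ge a\|w\|^2.$$

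Consequently,

$$\|\xi_{t-1}-q\|^2\ge\|P-q\|^2+2\langle G,P-q\rangle+2a\big(\varphi(P)-\varphi(q)\big)+(1+a)^2\|G\|^2+a\|w\|^2.\tag{9}$$

Subtracting (9) from $\|\xi_t-q\|^2=\|P-q\|^2-2\eta_t\langle G,P-q\rangle+\eta_t^2\|G\|^2$ yields (iii).

With $q=P_{t-1}$, (9) and the subgradient inequality give

$$\eta_{t-1}^2\|G_{t-1}\|^2\ge2(1+a)\big(\varphi(P_t)-\varphi(P_{t-1})\big)+(1+a)^2\|G_t\|^2.$$

Division by $2(1+a)$ yields (i).

Finally, by Theorem 2, $\varphi(p^{2t-1})\le f(\xi_{t-1})\le\varphi(P_{t-1})+\frac12\eta_{t-1}^2\|G_{t-1}\|^2$, which gives (ii). ∎

Item (i) allows exponential growth of $V_t$. We now show that, in a fixed dimension and for small $\varepsilon$, the growth stops.

The reason is that an oscillation leaves a segment $[P_t,P_t+v_t]$ in a level set of $\varphi$. A later, much larger oscillation in a similar direction must move towards that segment. In $\mathbf R^n$ there is room for only boundedly many such requirements.

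**Proposition 4.** *For every $n\ge1$ and $a\in(0,1]$ there exist $K(n,a)\ge1$ and $\varepsilon(n,a)\in(0,1]$ with the following property. For every $f\in\mathcal F_n$ with $f^*=0$, and every $(a,\varepsilon)$-alternating sequence with $\varepsilon\le\varepsilon(n,a)$,*

$$V_t\le K(n,a)\,V_0\qquad\text{for all }t.$$

**Proof:** Partition $\mathbf R^n\setminus\{0\}$ into $\nu=\nu(n)$ cones so that any two vectors $g,g'$ in the same cone satisfy $\langle g,g'\rangle\ge0.9\|g\|\|g'\|$. Call an index $t\ge1$ *marked* if $\|G_t\|\ge1$ and $\|w_t\|\le\frac a4\|G_t\|$. If $t$ is marked and $g$ lies in the cone of $G_t$, then

$$\langle g,v_t\rangle\ge\Big(0.9a-\frac a4\Big)\|g\|\|G_t\|\ge\frac a2\|g\|.\tag{10}$$

We prove the following statement by induction on $b=0,\dots,\nu$.

*Claim.* For every $M\ge1$ there are $\bar K_b(M)\ge M$ and $\bar\varepsilon_b(M)\in(0,1]$, depending only on $n,a,b,M$, such that $V_N\le\bar K_b(M)$ whenever

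- $\varepsilon\le\bar\varepsilon_b(M)$ and $V_0\le M$, and
- the vectors $G_t$, with $t\le N$ marked, lie in at most $b$ cones.

The proposition follows from the case $b=\nu$, $M=1$, after rescaling as in R3 so that $V_0=1$. If $V_0=0$ the sequence is constant.

*Step 1: the constants.* Let $\rho=a/(200\nu)$ and $\kappa=\min\{2\rho,a^3/16\}$. For each $H\ge1$ choose $F(H)\ge H$ such that

$$s,s'\ge0,\quad s+s'^2>F(H)\quad\Longrightarrow\quad2s+\kappa s'\ge10H+3.\tag{11}$$

Put $M_0=M$ and, for $i=0,\dots,3\nu$,

$$M_i'=\bar K_{b-1}(M_i),\qquad H_i=F(5M_i'),\qquad M_{i+1}=F(H_i).$$

When $b=0$, take $M_i'=M_i$. Define $\bar K=\bar K_b(M)=2M_{3\nu+1}$ and $\beta=5\sqrt{\bar K}$. Choose $\bar\varepsilon_b(M)$ so small that every $\varepsilon\le\bar\varepsilon_b(M)$ satisfies

$$4\varepsilon\bar K\le1,\qquad \frac{\log2}\varepsilon\ge1+(201\beta)^2,\tag{12}$$

and, if $b\ge1$, also $\varepsilon\le\bar\varepsilon_{b-1}(M_i)$ for all $i\le3\nu$.

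Suppose that the Claim fails. Decreasing $N$, we may assume that $N$ is the first index with $V_N>\bar K$. For $t\le N$ we then have

$$V_t\le2\bar K,\qquad\varepsilon\|G_t\|^2\le1,\qquad\|\xi_t-P_t\|\le\beta.$$

Translate so that $\xi_N=0$. Let $\mathcal C$ be the set of cones that contain some $G_t$ with $t\le N$ marked.

*Step 2: anchors.* Call $q$ an *$H$-anchor* if $\varphi(q)\le H$ and, for each $\Gamma\in\mathcal C$, there is a vector $e$ such that

$$\varphi(q+e)\le H\qquad\text{and}\qquad\langle g,e\rangle\ge\rho\|g\|\ \text{ for all }g\in\Gamma.$$

We show that for an $H$-anchor $q$ and $1\le t\le N$,

$$V_t>F(H)\quad\Longrightarrow\quad\|\xi_t-q\|^2\le\|\xi_{t-1}-q\|^2-1.\tag{13}$$

The subgradient inequality gives $\langle G_t,P_t-q\rangle\ge\varphi(P_t)-H$. If $t$ is marked, comparison with $q+e$ improves this bound by $\rho\|G_t\|$. If $t$ is not marked, then either $\|G_t\|<1$ or $a\|w_t\|^2\ge\kappa\|G_t\|$. Since $2\le2(1+\eta_t)\le8$, in all cases the right side of (8) is at most

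$$10H+2-2\varphi(P_t)-\kappa\|G_t\|.$$

As $V_t\le\varphi(P_t)+\|G_t\|^2$, (13) follows from (11).

*Step 3: an anchor at each level.* For $0\le i\le3\nu+1$, let $s_i$ be the last index $t\le N$ with $V_t\le M_i$. Then $s_0\le s_1\le\dots\le s_{3\nu+1}<N$.

For $i\le3\nu$, let $t_i\le N$ be the first index after $s_i$ with $V_{t_i}>M_i'$. For $s_i<t\le t_i$ we have $V_{t-1}\le M_i'$. By Proposition 3, $V_t\le2M_i'$ and $\varphi(P_t+v_t)\le5M_i'$ for these $t$.

Each $\Gamma\in\mathcal C$ contains $G_{t(\Gamma)}$ for some marked index $t(\Gamma)\in(s_i,t_i]$. Otherwise the induction hypothesis, applied to the sequence started at $s_i$, would give $V_{t_i}\le M_i'$.

Let $q_i$ be the average of the points $P_{t(\Gamma)}$, $\Gamma\in\mathcal C$. If $\mathcal C$ is empty, let $q_i=P_{s_i+1}$. Take $e=v_{t(\Gamma)}/|\mathcal C|$. Convexity of $\varphi$ and (10) show that $q_i$ is a $5M_i'$-anchor, even with $100\rho$ in place of $\rho$.

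*Step 4: distances.* Let $S_i=\{t\in(s_i,N]:V_t\le H_i\}$. This set contains $(s_i,t_i]$. Choose $h_i\in S_i$ maximizing $\|\xi_t\|$ over $S_i$, and put $D_i=\|\xi_{h_i}\|$.

We have $\|q_i\|\le D_i+\beta$, so $\|\xi_t-q_i\|\le2D_i+\beta$ on $S_i$. By (13), the distance to $q_i$ decreases at every other index of $(s_i,N]$. Since $s_i+1\in S_i$, it follows that

$$\|\xi_t-q_i\|\le2D_i+\beta,\qquad\|\xi_t\|\le3D_i+2\beta\qquad(s_i<t\le N).\tag{14}$$

For $s_{i+1}<t\le N$ we have $V_t>M_{i+1}\ge H_i$. Summing (13) and using (14) gives $N-s_{i+1}-1\le(2D_i+\beta)^2$. On the other hand $V_N>2V_{s_{i+1}}$, so Proposition 3(i) gives $N-s_{i+1}\ge(\log2)/\varepsilon$. By (12), $D_i\ge100\beta$. In particular, (14) implies

$$D_j\le3.02\,D_i\qquad(i<j\le3\nu).\tag{15}$$

*Step 5: the contradiction.* By convexity, $q_i'=0.99P_{h_i}+0.01q_i$ is an $H_i$-anchor. It satisfies

$$\|q_i'-\xi_{h_i}\|\le\beta+0.02D_i\le0.03D_i.$$

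Let $j>i$. Then $h_j>s_{i+1}$, so (13) applies to $q_i'$ at all indices in $(h_j,N]$. Since $\xi_N=0$, we get $\|q_i'\|\le\|\xi_{h_j}-q_i'\|$, that is,

$$2\langle q_i',\xi_{h_j}\rangle\le D_j^2.$$

If $\xi_{h_i}$ and $\xi_{h_j}$ lie in the same cone, the left side is at least $1.74D_iD_j$, and hence $D_j\ge1.74D_i$.

Four of the $3\nu+1$ nonzero vectors $\xi_{h_i}$ lie in one cone. The norm of the last of these is at least $1.74^3>5$ times the norm of the first. This contradicts (15). ∎

## §5 Convergence Analysis

We begin with Algorithm R, for a rule that has a guarantee. Replacing $r_N$ by $2^{-N}+\sup_{i\ge N}|r_i|$, we may assume that $\{r_N\}$ is positive and nonincreasing. Put $B=(1+\delta_2)^2$, so that $\gamma_{k+1}\le B\gamma_k$.

In Propositions 5 and 6, $\{x^k\}$ is any sequence produced by Algorithm R for any $f\in\mathcal F_n$. All constants depend only on the rule and its guarantee.

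**Proposition 5.** *i) If $\varphi_k\ge\varphi_s$ for $s\le k\le i$, then $f_i\le\varphi_s+r_{i-s}\gamma_s$ and $\gamma_i\le2r_{i-s}\gamma_s$.*

*ii) For every $N$ there is $c>0$ such that, if $\varphi_k\ge\varphi_s-c\gamma_s$ for $s\le k\le s+N$, then $\gamma_i\le3r_{i-s}\gamma_s$ for $s\le i\le s+N$.*

**Proof:** i) The string from $s$ to $i$ is admissible by R2. By Proposition 2, it is generated by a function with minimizer $p^s$ and minimum value $\varphi_s$. Since $\|x^s-p^s\|^2=\gamma_s$, (2) gives the first inequality. The second follows from $\gamma_i/2=f_i-\varphi_i\le f_i-\varphi_s$. This argument applies to every admissible string that satisfies (5).

ii) Suppose that there are counterexamples with $c\to0$. In each of them $\gamma_s>0$. By R2 and R3 we may normalize them so that $s=0$, $x^0=0$, $\varphi_0=0$ and $\gamma_0=1$.

The gradients are then uniformly bounded, because $\gamma_k\le B^N$. The points are bounded by R1, and the values by (5). A subsequence therefore converges to a string, which is admissible by R4. This string satisfies (5), $\varphi_k\ge\varphi_0$ for all $k$, and $\gamma_i\ge3r_i$ for some $i\le N$. This contradicts (i). ∎

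We can now recover a descent property from the guarantee.

**Proposition 6.** *There are $\theta\in(0,1/2]$ and an integer $\bar N$ such that, with $\Phi_k=\varphi_k+\theta\gamma_k$, every index $s$ admits an index $s'\in(s,s+\bar N]$ with*

$$\Phi_{s'}\le\Phi_s-\frac\theta2\gamma_s.\tag{16}$$

**Proof:** Choose $N\ge1$ with $6Br_0r_N\le1/2$. Let $c$ be given by Proposition 5(ii) for the length $2N$, and put $\theta=\min\{1/2,\ cB^{-2N}\}$. Choose $N'\ge1$ with $3r_0r_{N'}\le\theta/2$, and let $\bar N=2N+N'$. We must find $s'$ with $\Phi_{s'}\le\varphi_s+\theta\gamma_s/2$.

Let $i$ minimize $\varphi_k$ over $s\le k\le s+2N$. If $\varphi_i<\varphi_s-c\gamma_s$, take $s'=i$. Then $s'>s$ and
$$\Phi_{s'}\le\varphi_s-c\gamma_s+\theta B^{2N}\gamma_s\le\varphi_s.$$

Otherwise Proposition 5(ii) gives $\gamma_i\le3r_{i-s}\gamma_s$, and there are two cases.

a) $\varphi_k\ge\varphi_i$ for $i\le k\le i+N'$. Take $s'=i+N'$. By Proposition 5(i),

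$$\Phi_{s'}\le f_{s'}\le\varphi_i+r_{N'}\gamma_i\le\varphi_s+3r_0r_{N'}\gamma_s\le\varphi_s+\theta\gamma_s/2.$$

b) There is a first index $s'\in(i,i+N']$ with $\varphi_{s'}<\varphi_i$. The choice of $i$ forces $s'>s+2N$. Proposition 5(i), applied from $i$ to $s'-1$, gives

$$\gamma_{s'}\le B\gamma_{s'-1}\le6B\,r_{s'-1-i}\,r_{i-s}\,\gamma_s.$$

The two subscripts of $r$ add up to at least $2N$, so one of them is at least $N$. Hence $\gamma_{s'}\le\gamma_s/2$. Together with $\varphi_{s'}<\varphi_s$, this gives the required bound. ∎

**Theorem 3.** *Suppose that a rule satisfies R1–R4 and has a guarantee on $\mathcal F_n$. Then there is a constant $C$ such that, for every $f\in\mathcal F_n$, every sequence produced by Algorithm R converges to a minimizer of $f$ and satisfies*

$$\sum_{k=0}^\infty\|\nabla f(x^k)\|^2\le C\,(f_0-f^*),\qquad f_k-f^*\le\frac{C\|x^0-z\|^2}{k+1}.$$

*Moreover $k(f_k-f^*)\to0$.*

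**Proof:** Starting from any $s$, apply Proposition 6 repeatedly. Since $f^*\le\Phi_k\le f_k$, the sum of $\gamma_k$ over the selected indices is at most $2(f_s-f^*)/\theta$. The gaps between these indices are at most $\bar N$, so

$$\sum_{k\ge s}\gamma_k\le C_1(f_s-f^*),\qquad C_1=2\bar NB^{\bar N}/\theta.\tag{17}$$

Inequality (6) implies

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\delta_1(f_k-f^*)+\delta_2^2\gamma_k.\tag{18}$$

By (17), Theorem 1 applies with $U$ the set of minimizers. All cluster points are minimizers by (2), and so the sequence converges.

Summing (18), and using $f_0-f^*\le\frac12\|x^0-z\|^2$, we obtain $\sum_k(f_k-f^*)\le C_2\|x^0-z\|^2$. By (7) and (17), $f_k-f^*\le C_3(f_s-f^*)$ whenever $s\le k$. Summing the latter inequality over $0\le s\le k$ gives the stated rate. Summing it over $k/2\le s\le k$ gives $k(f_k-f^*)\to0$. ∎

**Corollary 1.** *If a periodic sequence of positive steps satisfies (2) on $\mathcal F_n$ with $r_N\to0$, then all conclusions of Theorem 3 hold for it.*

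**Proof:** Let $J$ be the period, and consider the rule of Example 2. From any position, the beginning of the pattern is reached within $J$ steps. Meanwhile the distance to $z$ is multiplied by at most $(1+\delta_2)^J$. Hence this rule has a guarantee. ∎

We turn to Algorithm S. Let $k_j$ be the index at which stage $j$ starts.

**Proposition 7.** *For each $n$ there is $C_n$ such that, for every $f\in\mathcal F_n$ and every $x^0$, Algorithm S satisfies*

$$f_k-f^*\le C_n\frac{\omega_k}k\|x^0-z\|^2\qquad(k\ge1).$$

**Proof:** Assume $f^*=0$ and put $R_j=\|x^{k_j}-z\|$.

Consider parts I and II of a stage. For the moment count indices from $k_j$, and write $m=m_j$ and $R=R_j$. By Proposition 1, the quantities $f_i$, $\gamma_i$ and $\|x^i-z\|$ are nonincreasing in these parts.

In part I, the step from $x^i$ decreases the squared distance to $z$ by at least $2f_i$, and decreases $f$ by at least $\gamma_i/2$. Hence $f_{m/2}\le R^2/m$, and then $\gamma_m\le4R^2/m^2$.

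In part II, the squared distance decreases by at least $2\varphi_i=2f_i-\gamma_i$. The $m^2$ terms $\gamma_i$ in this part add up to at most $4R^2$. Therefore

$$f_i\le\frac{5R^2}{2i}\qquad(1\le i\le m+m^2).\tag{19}$$

Now let $j\ge n$. We regard $f$ as a member of $\mathcal F_j$ that does not depend on the additional variables. Part III is an initial piece of an $(a_j,\varepsilon_j)$-alternating sequence, because
$$(1+a_j+2d_j)^2\le(1+a_j)^2+5d_j.$$
By (19) and the bound on $\gamma_m$, it starts with $V_0\le5R_j^2/m_j^2$. Propositions 4 and 3(ii) show that throughout part III

$$f_k\le E_j:=25K_jR_j^2/m_j^2.$$

By (7), this bound persists until part III of the next stage begins.

By (6), only the $T_j$ long steps of the stage can increase the squared distance to $z$. Each does so by at most $\gamma_k\le2E_j$. Thus

$$R_{j+1}^2\le51K_j\tau_jR_j^2\le\Pi_jR_n^2.\tag{20}$$

Stage $j$ has at most $3T_j$ steps, and $T_{j+1}\ge1/Y_{j+1}\ge2T_j$. Hence $k_{j+1}\le6T_j$.

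Let $k$ lie between the start of part III of stage $j$ and the start of part III of stage $j+1$.

- If $k\le12T_j$, then $kf_k\le300K_j\tau_jR_j^2$.
- If $k>12T_j$, then $k-k_{j+1}\ge k/2$, and (19) gives $kf_k\le5R_{j+1}^2$.

Since $k\ge m_j$, in both cases (20) yields

$$kf_k\le6\Pi_jR_n^2\le6\omega_kR_n^2.$$

Finally, $\|x^k-z\|\le4^k\|x^0-z\|$ and $f_k\le\frac12\|x^k-z\|^2$ for every $k$. These bounds control $R_n$ and the finitely many remaining indices. ∎

**Proposition 8.** *There are $f\in\mathcal F_2$ with bounded level sets and $x^0\in\mathbf R^2$ for which the set of cluster points of the sequence produced by Algorithm S is $\{0\}\times[-1,1]$.*

**Proof:** Write points as $(y,u)$. Let $\Lambda_j$ be the sum of the steps of stage $j$, and put

$$\sigma_j=(-1)^j,\qquad A_j=1+4d_j,\qquad c_j=\frac{A_j+A_{j+1}}{\Lambda_j}.$$

We have $d_j\le1/16$, $a_j\le1/8$ and $\tau_j\ge24$. It follows that $1<A_j\le5/4$ and $2T_j\le\Lambda_j\le3T_j$, whence $1/(2T_j)\le c_j\le2/T_j$. By (3) and the definitions in §2,

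$$3c_j\le d_j\alpha_j^2,\qquad3m_j^2c_j\le d_j,\qquad Y_{j+1}\le c_jd_j,\qquad A_j-A_{j+1}\ge3d_j.\tag{21}$$

Define

$$\ell_j(y,u)=\alpha_j|y|+c_j(2d_j-A_j-\sigma_ju),\qquad\varphi=\sup_{j\ge1}\ell_j,$$

and let $f$ be given by (4). The function $\varphi$ is finite and convex. It is coercive because $\max\{\ell_1,\ell_2\}$ is. Hence $f\in\mathcal F_2$, and $f$ has bounded level sets.

*The sequence.* Start at $x^0=(Y_1,-\sigma_1A_1)$. During stage $j$, define

$$x^{k+1}=x^k-\lambda_k\hat g^k,\qquad\hat g^k=(\alpha_j\operatorname{sgn}y^k,\ -\sigma_jc_j).$$

We first describe this sequence, and then prove that $\hat g^k=\nabla f(x^k)$.

Suppose that stage $j$ starts at $(Y_j,-\sigma_jA_j)$. The coordinate $u$ moves monotonically to $\sigma_jA_{j+1}$. The coordinate $y$ behaves as follows.

- In part I it decreases from $Y_j=(m_j+1)\alpha_j$ to $\alpha_j$.
- In part II it alternates between $\alpha_j$ and $-\alpha_j$. It ends at $\alpha_j$, since $m_j^2$ is even.
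- In part III, each long step changes the sign of $y$ and produces $|y|=(1+a_j+d_j)\alpha_j$. Each short step reduces $|y|$ to $(1+d_j)\alpha_j$. Since $T_j$ is even, this part ends with $y=(1+d_j)\alpha_j$.
- Step IV brings $y$ to $Y_{j+1}$.

So stage $j+1$ starts at $(Y_{j+1},-\sigma_{j+1}A_{j+1})$, and the description holds for every stage.

*The gradients.* Let $k_j\le k<k_{j+1}$, and let $p=(p_1,p_2)=x^k-\hat g^k$. Since $|y^k|\ge\alpha_j$, we have $\hat g^k\in\partial\ell_j(p)$. Also $|p_1|\le Y_j$, and

$$A_j+\sigma_jp_2=c_j\Big(1+\sum_{i=k_j}^{k-1}\lambda_i\Big)\in[0,\ A_j+A_{j+1}],\tag{22}$$

because the last step of the stage is at least $1$. In particular $|p_2|\le A_j$. We check that $\ell_j(p)=\varphi(p)$.

First, $\ell_j(p)\ge c_jd_j$. If the step from $x^k$ belongs to part I or II, or is the first step of part III, then the quantity (22) is at most
$$c_j(1+m_j+2m_j^2)\le3m_j^2c_j\le d_j,$$
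and the assertion follows. For all other $k$ we have $|p_1|\ge d_j\alpha_j$. Then (21) gives
$$\ell_j(p)\ge d_j\alpha_j^2+c_j(2d_j-5/2)\ge c_jd_j.$$

Next let $i<j$. Then $A_i+\sigma_ip_2\ge A_i-A_j\ge3d_i$, so

$$\ell_i(p)\le\alpha_iY_j-c_id_i\le Y_{i+1}-c_id_i\le0.$$

Finally let $i>j$. Then $|p_1|\le1$ and $2d_i-A_i+A_j\le1$, so

$$\ell_i(p)\le\alpha_i+c_i\le2\alpha_i\le Y_i\le Y_{j+1}\le c_jd_j.$$

Thus $\ell_j(p)=\varphi(p)$, and therefore $\hat g^k\in\partial\varphi(x^k-\hat g^k)$. By Theorem 2, $\hat g^k=\nabla f(x^k)$. So $\{x^k\}$ is the sequence produced by Algorithm S.

We have $y^k\to0$, $A_j\to1$ and $u^{k+1}-u^k\to0$. In every stage, $u^k$ crosses $[-1,1]$. The set of cluster points is therefore $\{0\}\times[-1,1]$. ∎

**Theorem 4.** *Let $\delta>0$ and let $\omega_k$ be positive numbers tending to infinity. There is a sequence of steps $\lambda_k\in(0,2+\delta]$ with the following properties.*

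*i) For each $n$ there is $C_n$ such that $f_k-f^*\le C_n\omega_k\|x^0-z\|^2/k$ for all $f\in\mathcal F_n$, all $x^0$ and all $k\ge1$. In all these cases $f_k\to f^*$.*

*ii) For every $n$, every $f\in\mathcal F_n$ with bounded level sets and every $x^0$, the sequence (1) is weakly convergent to the set of minimizers.*

*iii) For some $f\in\mathcal F_2$ with bounded level sets and some $x^0$, the sequence (1) does not converge.*

*In addition, one may require either $\inf_k\lambda_k>0$ or $\limsup_k\lambda_k=2$. No sequence of steps in $(0,2]$ has both properties (ii) and (iii).*

**Proof:** We may assume $\delta\le1/4$, and replace $\omega_k$ by $\min\{\omega_k,\sqrt k\}$. Use Algorithm S. Propositions 7 and 8 give (i) and (iii).

If the level sets are bounded, then $f_k\to f^*$ implies that $\{x^k\}$ is bounded and that its cluster points are minimizers. Also $x^{k+1}-x^k\to0$, because $\gamma_k\le2(f_k-f^*)$. This proves (ii).

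Taking $a_j=\delta/2$ gives $\inf_k\lambda_k>0$. Taking $a_j\to0$ gives $\limsup_k\lambda_k=2$.

If all steps lie in $(0,2]$, then by (6) Theorem 1 applies with $e_k=0$. A sequence that has a minimizer among its cluster points then converges. ∎

## §6 Final Remarks

The rate in Theorem 4 is within an arbitrarily slowly growing factor of the best rate that bounded steps can guarantee. Indeed, suppose that all steps are at most $\delta_2$, with $\delta_2\ge1$, and take $f(x)=x^2/(4k\delta_2)$ and $x^0=1$. Then $x^k\ge1/2$, so $f_k\ge1/(16k\delta_2)$.

With $a_j=\delta/2$, the strings whose steps are an initial segment of those of Algorithm S satisfy R1, R3 and R4, and they have a guarantee. Thus R2 cannot be removed from Theorem 3.

Three questions are not settled here. The first is whether a guarantee that is independent of the dimension forces full convergence for arbitrary predetermined steps; Proposition 4 uses the dimension in an essential way. The second is whether a guarantee of order exactly $1/k$ does so. The third concerns unbounded sequences of steps, such as the accelerated ones in [**1**] and [**15**], to which Theorem 3 does not apply.
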